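# The Sample–Time Trade-off for Privately Escaping Constrained Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data and how much time a differentially private (DP) algorithm needs to find an $\alpha$-approximate local minimum of a non-convex empirical risk over a convex body in $\mathbb R^d$. Wang, Chen and Xu (2019) did this with $\tilde O(d/(\epsilon\alpha^2))$ samples and an NP-hard subroutine. We show that the hardness cannot be removed at that sample size. Unless NP = RP, polynomial-time private algorithms need $d^{3/2-o(1)}$ samples, already for quadratic losses on a polytope.

For a class of losses that includes these instances and sigmoid regression, we determine the complexity. The optimal sample size is $\tilde\Theta(\sqrt d/(\epsilon\alpha))$ with unlimited time. It is $\tilde\Theta\big(\sqrt d/(\epsilon\alpha)+d^{3/2}/(\epsilon\sqrt\alpha)\big)$ with polynomial time and oracle access to the constraint. For fixed $\alpha$ and every sample size $n$ in between, the optimal running time is $\exp(\tilde\Theta(d^{3/2}/(n\epsilon)))$. Without privacy the problem takes polynomial time for every $n$. For arbitrary smooth losses and fixed $\alpha$, we give a polynomial-time private algorithm that uses $\tilde O(d^2/\epsilon)$ samples.

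## 1. Introduction

Models are often trained on records that must stay confidential, and differential privacy (Dwork et al., 2006) is the standard guarantee for such training. For Empirical Risk Minimization (ERM) with Lipschitz convex losses, privacy has only a statistical cost, because polynomial-time algorithms attain the optimal private rates (Bassily et al., 2014).

For non-convex losses, global minimization is intractable even without privacy. Wang, Chen and Xu (2019) therefore asked for a private approximate local minimum, meaning a second-order stationary point (SOSP). Without constraints their method is efficient. With a convex constraint, their Theorem 9 uses $\tilde O(d/(\epsilon\alpha^2))$ samples but solves non-convex quadratic programs. As their Remark 3 explains, it runs in polynomial time only for special sets. This leaves a basic question.

**How much data does an efficient private algorithm need to escape saddle points under a general convex constraint?**

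If the answer exceeds the statistical limit, a second question follows.

**How much computation does it take to make up for missing data?**

We answer both for *power-series losses* (Assumption 2). Our contributions are as follows.

- **A tight computational threshold.** Polynomial time is possible with $\tilde O\big(\frac{\sqrt d}{\epsilon\alpha}+\frac{d^{3/2}}{\epsilon\sqrt\alpha}\big)$ samples on every convex body, and the first term suffices with unlimited time (Theorem 1). In the oracle model both bounds are optimal in $d$, $\alpha$ and $\epsilon$, up to logarithms (Theorem 4).
- **The whole trade-off.** For fixed $\alpha$ and all $n$ between the two thresholds, the optimal running time $T$ satisfies
$$n\epsilon\cdot\log T=\tilde\Theta(d^{3/2})$$
(Theorems 2 and 4).
- **NP-hardness caused by privacy.** Below the exponent $3/2$ the problem is NP-hard on the product of a cube, a simplex and an interval (Theorem 5). No cryptographic or average-case assumption is used. In particular, no efficient algorithm attains the sample size of Wang et al. unless NP = RP.
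- **Arbitrary smooth losses.** Polynomial time is possible with $\tilde O\big(\frac{\sqrt d}{\epsilon\alpha^{3/2}}+\frac{d^2}{\epsilon\alpha^{3/4}}\big)$ samples (Theorem 3). For this larger class we do not close the gap between $d^{3/2}$ and $d^2$.

All proofs appear in the Supplementary Material after the references.

## 2. Related Work

Later work on private stationary points has mostly been unconstrained. Arora et al. (2023) obtained the first-order rate $(\sqrt d/(n\epsilon))^{2/3}$ with the variance reduction of Fang et al. (2018). Ganesh et al. (2023) treated second-order points, and Lowy et al. (2024) improved the rates with warm starts. We know of no earlier polynomial-time private algorithm for SOSPs under general constraints, and of no computational lower bound on their sample size.

The constrained notion of SOSP is due to Mokhtari et al. (2018). Nouiehed et al. (2018) proved that it is NP-hard to *check*. Kontogiannis et al. (2026) study the complexity of a weaker notion. Barrier methods efficiently find points that meet a second-order condition in the barrier's local norm (Haeser et al., 2019; He & Lu, 2022; Dvurechensky & Staudigl, 2024). Our Algorithm 1 is a variant of these methods and serves as a tool. We reach the notion of Mokhtari et al. from it through the ellipsoid containment property of Nesterov and Nemirovskii (1994).

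Well-known computational obstacles to privacy rest on cryptography (Ullman & Vadhan, 2011) or on planted problems (Georgiev & Hopkins, 2022). Our lower bounds combine fingerprinting (Bun et al., 2014; Dwork et al., 2015) with two classical devices. One is a hidden vertex, as in lower bounds for approximating the diameter (Brieden et al., 2001). The other is the Motzkin–Straus matrix, in the form used by Nouiehed et al. Our release of the objective follows Zhang et al. (2012) and Hall et al. (2013).

## 3. Preliminaries

Norms are Euclidean or operator norms unless marked. We write $H[v]=v^THv$ and $\|v\|_Q=Q[v]^{1/2}$.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.

**Problem Setting.** The dataset is $D=(z_1,\dots,z_n)$ and the empirical risk is $\hat L(w)=\frac1n\sum_i\ell(w,z_i)$. The public convex body $\mathcal C\subset\mathbb R^d$, $d\ge2$, contains a known ball of centre $w_0$ and radius $r_0$. A *constraint oracle* returns Euclidean projections onto $\mathcal C$ and maximizers of linear functions over it.

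Throughout, $\alpha,\epsilon\in(0,1]$ and $\delta,\xi\in(0,\frac12]$, where $\xi$ is a failure probability. The notation $\tilde O$ hides powers of $\log(d/(\alpha\delta\xi r_0))$. Upper bounds count real arithmetic operations, random draws, derivative evaluations and oracle calls. "Polynomial" means polynomial in $n$, $d$, $1/\alpha$ and this logarithm.

**Definition 2.** A function $F$ is *normalized* if $\|\nabla F\|\le1$, $\|\nabla^2F\|\le1$ and $\nabla^2F$ is 1-Lipschitz on $\mathcal C$.

**Assumption 1.** $\mathcal C$ lies in the ball of radius $1/2$ about the origin, and every $\ell(\cdot,z)$ is normalized.

This is Assumption 4 of Wang et al. after rescaling. Any regularizer is included in $\ell$.

**Definition 3** (Mokhtari et al., 2018; Wang et al., 2019). A point $w\in\mathcal C$ is an $\alpha$-SOSP of $F$ if, for all $u\in\mathcal C$,

1. $\langle\nabla F(w),u-w\rangle\ge-\alpha$, and
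2. $\nabla^2F(w)[u-w]\ge-\sqrt\alpha$ whenever $\langle\nabla F(w),u-w\rangle=0$.

Our lower bounds hold for this definition. Our algorithms also meet the stronger version with "$\le0$" in condition 2. In either version an approximate SOSP can lie near an exact saddle point (Nouiehed et al., 2018, Remark 2.4). To withstand noise we need a margin.

**Definition 4.** A point $w\in\mathcal C$ is *$(\zeta,\gamma)$-robust* for $F$ if, for all $u\in\mathcal C$, we have $\langle\nabla F(w),u-w\rangle\ge-6\zeta$, and
$$\langle\nabla F(w),u-w\rangle\le\zeta\quad\Longrightarrow\quad\nabla^2F(w)[u-w]\ge-\gamma .$$

**Definition 5** (Bubeck & Eldan, 2015). Let $\Lambda(\theta)=\ln\int_{\mathcal C}e^{\langle\theta,x\rangle}dx$, and let $p_\theta$ be the density proportional to $e^{\langle\theta,x\rangle}$ on $\mathcal C$. The *entropic barrier* $\phi$ is the convex conjugate of $\Lambda$.

For $\theta=\nabla\phi(w)$, the law $p_\theta$ has mean $w$ and covariance $(\nabla^2\phi(w))^{-1}$. Write $\|h\|_w=\nabla^2\phi(w)[h]^{1/2}$. Chewi (2023) proved that $\phi$ is a $d$-self-concordant barrier, so the following standard facts apply.

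**Lemma 1** (Nesterov, 2004, Sections 4.1–4.2). Let $w,w'\in\operatorname{int}\mathcal C$ and $u\in\mathcal C$.

- (a) If $\|h\|_w\le\frac12$, then $w+h\in\operatorname{int}\mathcal C$ and $\phi(w+h)\le\phi(w)+\langle\nabla\phi(w),h\rangle+\|h\|_w^2$.
- (b) $\langle\nabla\phi(w),u-w\rangle\le d$, and $|\langle\nabla\phi(w),h\rangle|\le\sqrt d\,\|h\|_w$ for all $h$.
- (c) $\langle\nabla\phi(w')-\nabla\phi(w),w'-w\rangle\ge\|w'-w\|_w^2/(1+\|w'-w\|_w)$.

**Lemma 2** (Milman, 2015, mean width of the $L_d$-centroid body). If $X\in\mathbb R^d$ is log-concave with mean zero and identity covariance, and $G\sim\mathcal N(0,I_d)$, then
$$\mathbb E_G\big(\mathbb E_X|\langle G,X\rangle|^d\big)^{1/d}=O(d\log^2d).$$

## 4. Finding Constrained Local Minima Privately and Efficiently

### 4.1. Polynomial Time

**Assumption 2** (power-series loss). For a data-independent function $f$,
$$\ell(w,z)=f(w)+\sum_{j\ge0}\langle a_j(z),w^{\otimes j}\rangle,\qquad\sum_{j\ge1}\|a_j(z)\|_F^2\le1 .$$

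After rescaling by constants, this covers principal component analysis and phase retrieval with bounded data. It also covers the sigmoid and probit models of Wang et al., whose links are holomorphic in a disc of radius $\pi$. The regularizer $f$ may be non-convex.

We privatize the whole objective once. Let the $Z_j$ be independent standard Gaussian tensors of order $j$, and set
$$F=\tfrac12(\hat L+N),\qquad N(w)=\sigma\sum_{j\ge1}\langle Z_j,w^{\otimes j}\rangle,\qquad\sigma=\frac{2\sqrt{2\ln(1.25/\delta)}}{n\epsilon}.\tag{1}$$
This perturbs gradients by $\tilde O(\sqrt d/(n\epsilon))$, so it suffices to find a robust point of $F$ with a margin of that size. Algorithm 1 reaches a margin of order $1/d$.

---
**Algorithm 1** Barrier-Newton

**Input:** a starting point $w$ and parameters $\mu,\kappa$. Let $\tau=1/20$.

1. Obtain estimates $\tilde g,\tilde H$ of $\nabla F(w),\nabla^2F(w)$, and estimates $\tilde\theta,S$ of $\nabla\phi(w),\nabla^2\phi(w)$.
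2. Set $Q=S+\kappa^2I$, $A=\tilde H+4\mu Q$ and $e=\tilde g+\mu\tilde\theta$.
3. If $A\succ0$, let $v=-A^{-1}e$. If also $\|v\|_Q\le\tau$, **return** $w^+=w+v$.
4. If $A\not\succ0$, choose $v\ne0$ with $A[v]\le0$ and $\langle e,v\rangle\le0$.
5. Set $w\leftarrow w+\tau v/\|v\|_Q$ and go to step 1.
---

**Theorem 1.** Under Assumptions 1 and 2, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm that returns an $\alpha$-SOSP of $\hat L$ with probability at least $1-\xi$ whenever
$$n\ge\tilde\Omega\Big(\frac{\sqrt d}{\epsilon\alpha}+\frac{d^{3/2}}{\epsilon\sqrt\alpha}\Big).$$
With unlimited time, $n\ge\tilde\Omega(\sqrt d/(\epsilon\alpha))$ suffices.

### 4.2. Fewer Samples and More Time

With less data we need a margin $\zeta\gg1/d$, and Algorithm 1 may stop while negative curvature is still within reach. We show that this curvature comes from directions in which the barrier is steep. In those directions the reachable part of $\mathcal C$ has Gaussian width only $\tilde O(\sqrt{\zeta d})$. A random linearization of the concave part therefore exposes the curvature with probability $\exp(-\tilde O(\zeta d))$. Random linear objectives were used by Brieden et al. (2001) to maximize a norm, and linearizing a concave part is standard in difference-of-convex programming.

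---
**Algorithm 2** Barrier-and-Search

**Input:** $\zeta,\gamma$, a noise scale $s$ and a number of trials $R$.

1. Set $w=w_0$, $\mu=\zeta/d$, $\kappa=\sqrt{\gamma/(100\mu)}$ and $\lambda=51/\gamma$.
2. Run Algorithm 1 from $w$. Let $w^+$ be its output, $S$ its last barrier estimate and $H=\nabla^2F(w^+)$.
3. Let $P$ project onto the eigenvectors of $S$ with eigenvalue at least $\gamma/(200\mu)$. Let
$$K=\{v:\ w^++v\in\mathcal C,\ \langle\nabla F(w^+),v\rangle\le\zeta\}.$$
4. Repeat $R$ times: draw $y\sim\mathcal N(0,s^2I)$ and minimize the convex function
$$H[v]+\tfrac\gamma{10}\|v\|^2+\lambda\|Pv\|^2-\langle y,Pv\rangle$$
over $K$ to accuracy $\gamma/10$.
5. If some solution has $H[v]\le-\gamma/2$, set $w=w^++\gamma v/2$ and go to step 2. Otherwise **return** $w^+$.
---

**Theorem 2.** Under Assumptions 1 and 2, suppose that $\tilde\Omega\big(\frac{\sqrt d}{\epsilon\alpha^{3/2}}\big)\le n\le\frac{d^{3/2}}{\epsilon\sqrt\alpha}$. With suitable parameters, Algorithm 2 applied to (1) is $(\epsilon,\delta)$-DP and returns an $\alpha$-SOSP of $\hat L$ with probability at least $1-\xi$. Its running time is a polynomial times
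$$\exp\Big(\tilde O\Big(\frac{d^{3/2}}{n\epsilon\,\alpha^{5/2}}\Big)\Big).$$

### 4.3. General Smooth Losses

Without Assumption 2 we privatize the derivatives inside Algorithm 1. We use the gradient estimator of Arora et al. (2023) and the Hessian perturbation of Wang et al. (2019).

**Theorem 3.** Under Assumption 1 alone, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm that returns an $\alpha$-SOSP of $\hat L$ with probability at least $1-\xi$ whenever
$$n\ge\tilde\Omega\Big(\frac{\sqrt d}{\epsilon\alpha^{3/2}}+\frac{d^2}{\epsilon\alpha^{3/4}}\Big).$$

**Remark 1.** For $\alpha\le d^{-2}$ the first term dominates. The bound then equals that of Arora et al. for unconstrained first-order points.

## 5. Computational Lower Bounds

Call a loss *simple* if it satisfies Assumptions 1 and 2 and has the form $f(w)+\langle a_1(z),w\rangle$ with $f$ quadratic.

Our instances have an easy private block and a hard public block. Privacy forces a first-order error of order $\sqrt d/(n\epsilon)$ in the private block. A competitor $u$ in Definition 3 can gain that amount there and spend it on moving uphill in the public block. The algorithm must therefore solve the public block with margin $\sqrt d/(n\epsilon)$, and margins well above $1/d$ are intractable.

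**Theorem 4.** Let $d\ge10^5$, $\alpha\le10^{-6}$, $\delta\le\epsilon/(6\sqrt d)$ and $r_0=1/(4\sqrt d)$. Suppose an $(\epsilon,\delta)$-DP algorithm makes at most $T$ calls to the constraint oracle. Suppose also that it returns an $\alpha$-SOSP with probability at least $0.9$ for every constraint set, every simple loss and every dataset of size $n$. Then
$$n=\Omega\Big(\frac{\sqrt d}{\epsilon\alpha}+\frac{d^{3/2}}{\epsilon\sqrt\alpha\,\log(T+2)}\Big).$$

The algorithm here may read the loss and the data in full, and its other computation is unrestricted. The next theorem concerns explicit inputs and randomized Turing machines.

**Theorem 5.** Fix $c>0$ and $b\ge0$. Suppose an algorithm takes a rational polytope, a rational simple loss, $\alpha$ and a dataset, and runs in time polynomial in the input length and $1/\alpha$. Suppose it is $(1,1/(6\sqrt d))$-DP and returns an $\alpha$-SOSP with probability at least $0.9$ whenever $n\ge d^{3/2-c}\alpha^{-b}$. Then NP = RP.

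**Remark 2.** Theorem 4 matches both parts of Theorem 1 in all of $d$, $\alpha$ and $\epsilon$. It matches Theorem 2 for each fixed $\alpha\le10^{-6}$. We leave open the best power of $\alpha$ in Theorem 2 and the best power of $d$ in Theorem 3.

## Supplementary Material

Every routine aborts if it exceeds the time bound proved for it or if an iterate leaves $\mathcal C$. The failure probability $\xi$ is divided among the polynomially many estimates by a union bound.

### A. Analysis of Algorithm 1

We first draw two consequences from Lemma 1. For $w\in\operatorname{int}\mathcal C$, $u\in\mathcal C$ and $0\le t<1$,
$$\|u-w\|_w\le4d-\langle\nabla\phi(w),u-w\rangle,\tag{2}$$
$$\phi(w+t(u-w))\le\phi(w)+d\ln\tfrac1{1-t}.\tag{3}$$

For (2), let $a=\|u-w\|_w$ and $w'=(u+w)/2$. Part (c) gives $\langle\nabla\phi(w')-\nabla\phi(w),u-w\rangle\ge a^2/(2+a)\ge a-2$. Part (b) gives $\langle\nabla\phi(w'),u-w\rangle\le2d$. For (3), part (b) bounds the derivative in $t$ by $d/(1-t)$.

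Let $B=1+\ln(1+1/r_0)$ and $\Phi=F+\mu\phi$. Applying (3) with $u=w_0+r_0(w_0-w)$ and $t=1/(1+r_0)$ gives $\phi(w_0)-\min\phi\le d(B-1)$. Hence, for normalized $F$ and $\mu d\le1$,
$$\Phi(w_0)-\inf\Phi\le B .$$

**Lemma 3.** Suppose $\phi(w)-\min\phi\le U$. In time polynomial in $d$, $U$ and $\log(1/(r_0\xi))$, one can compute $\tilde\theta$ and $S\succeq0$ such that, with probability at least $1-\xi$,
$$|\langle\tilde\theta-\nabla\phi(w),h\rangle|\le\tfrac1{80}\|h\|_w\ \ \text{for all }h,\qquad\nabla^2\phi(w)\preceq S\preceq2\nabla^2\phi(w).\tag{4}$$

*Proof.* The vector $\nabla\phi(w)$ minimizes $\psi(\theta)=\Lambda(\theta)-\langle\theta,w\rangle$, which is self-concordant because $\Lambda$ is conjugate to $\phi$. Its gradient is $m_\theta-w$ and its Hessian is $\Sigma_\theta$, where $m_\theta$ and $\Sigma_\theta$ are the mean and covariance of $p_\theta$. Also $\psi(0)-\min\psi=\phi(w)-\min\phi\le U$.

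Log-concave sampling (Lovász & Vempala, 2006) gives estimates with $\|\hat m-m_\theta\|_{\Sigma_\theta^{-1}}\le10^{-5}$ and with $\hat\Sigma$ within a factor $1\pm10^{-5}$ of $\Sigma_\theta$. The time is polynomial in $d$ and $\log((2+\|\theta\|)/(r_0\xi))$.

Start at $\theta=0$. While $\beta=\|\hat m-w\|_{\hat\Sigma^{-1}}$ exceeds $10^{-3}$, subtract $10^{-4}\hat\Sigma^{-1}(\hat m-w)/\beta$ from $\theta$. The inequality in Lemma 1(a) holds for every self-concordant function, so each step lowers $\psi$ by at least $10^{-8}$. There are thus $O(U)$ steps. Each changes $\Sigma_\theta$ by a factor of at most 2, so $\log(2+\|\theta\|)$ stays polynomial.

At the end the Newton decrement is at most $2\cdot10^{-3}$. The minimizer is then within local distance $3\cdot10^{-3}$, and the Hessians at the two points agree to within 1% (Nesterov, 2004, Section 4.1). Return $\tilde\theta=\theta$ and $S=\frac32\hat\Sigma^{-1}$. ∎

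**Lemma 4.** Let $F$ be normalized and $\mu\kappa^3\ge1$. Suppose that every iteration satisfies (4) and
$$\|\tilde g-\nabla F(w)\|\le\mu\kappa/80,\qquad\|\tilde H-\nabla^2F(w)\|\le\mu\kappa^2.\tag{5}$$
Put $m=\max\{d,\kappa\}$ and $\zeta=\mu m$. Let $w$ and $S$ be those of the last iteration.

- (a) Every non-final step lowers $\Phi$ by at least $\mu/800$. The final step raises it by at most $\mu$.
- (b) $\nabla^2F(w^+)\succeq-4\mu S-6\mu\kappa^2I$.
- (c) Every $u\in\mathcal C$ has $\langle\nabla F(w^+),u-w^+\rangle\ge-6\zeta$. If this quantity is at most $\zeta$, then $\|u-w^+\|_w\le13m$ and $\langle\nabla\phi(w),u-w\rangle\ge-9m$.

*Proof.* Write $H=\nabla^2F(w)$. By construction, every step $h$, including the last, satisfies
$$\langle e,h\rangle+\tfrac12A[h]\le0,\qquad\|h\|_w\le\|h\|_Q\le\tau,\qquad\|h\|\le\tau/\kappa\le\mu\kappa^2 .$$
By (4) and (5), $|\langle e-\nabla\Phi(w),v\rangle|\le\frac{\mu\tau}2\|v\|_Q$ for every $v$.

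(a) Lemma 1(a) and Taylor's theorem give
$$\begin{aligned}\Phi(w+h)-\Phi(w)&\le\langle\nabla\Phi(w),h\rangle+\tfrac12H[h]+\tfrac16\|h\|^3+\mu\|h\|_w^2\\&\le\tfrac{\mu\tau}2\|h\|_Q-2\mu\|h\|_Q^2+\mu\kappa^2\|h\|^2+\mu\|h\|_w^2\\&\le\tfrac{\mu\tau}2\|h\|_Q-\mu\|h\|_Q^2 .\end{aligned}$$
The last expression is at most $\mu$, and it equals $-\mu/800$ when $\|h\|_Q=\tau$.

(b) At the end $A\succ0$, and $\|\nabla^2F(w^+)-\tilde H\|\le\mu\kappa^2+\|h\|\le2\mu\kappa^2$.

(c) The last step satisfies $e+\tilde Hh+4\mu Qh=0$. Therefore
$$\nabla F(w^+)+\mu\nabla\phi(w)=(\nabla\Phi(w)-e)+(H-\tilde H)h-4\mu Qh+\omega,$$
where $\|\omega\|\le\|h\|^2/2\le\tau^2\mu\kappa/2$.

Let $\Delta=u-w^+$ and $a=\|\Delta\|_w$. Then $\|\Delta\|\le1$ and $\|\Delta\|_Q\le\sqrt2\,a+\kappa$. Bounding the four terms in turn,
$$|\langle\nabla F(w^+)+\mu\nabla\phi(w),\Delta\rangle|\le\big(\tfrac\tau2+\tau+4\tau+\tfrac{\tau^2}2\big)\mu\|\Delta\|_Q\le\tfrac\mu2(a+\kappa).\tag{6}$$
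By (2) and Lemma 1(b), $a\le5d-\langle\nabla\phi(w),\Delta\rangle$. Together with (6), this gives
$$\langle\nabla F(w^+),\Delta\rangle\ge\tfrac\mu2a-\tfrac{11}2\zeta\ge-6\zeta .$$
If the left side is at most $\zeta$, then $a\le13m$. In that case (6) gives $\langle\nabla\phi(w),\Delta\rangle\ge-8m$, and adding $\langle\nabla\phi(w),h\rangle\ge-m$ completes the proof. ∎

**Corollary 1.** For $\gamma\in(0,1]$, set
$$\kappa=\max\{d,1400/\gamma\},\qquad\mu=\frac{\gamma}{1400\kappa^2},\qquad\zeta=\frac\gamma{1400\kappa}.\tag{7}$$
Under (4) and (5), Algorithm 1 started at $w_0$ returns a $(\zeta,\gamma)$-robust point within $800B/\mu+1$ iterations, in polynomial time.

*Proof.* Part (a) bounds the number of iterations. It also keeps $\phi(w)-\min\phi\le(B+1)/\mu$, so Lemma 3 takes polynomial time. If $\langle\nabla F(w^+),\Delta\rangle\le\zeta$, parts (b) and (c) give
$$\nabla^2F(w^+)[\Delta]\ge-8\mu(13\kappa)^2-6\mu\kappa^2\ge-\gamma .\qquad∎$$

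With $F=\hat L$, exact derivatives and $\gamma=\sqrt\alpha$, this solves the non-private problem for every $n$.

### B. Proofs of Theorems 1 and 3

**Lemma 5.** Under Assumptions 1 and 2, the function $F$ in (1) is an $(\epsilon,\delta)$-DP release. Any $k$ adaptive queries to its gradient and Hessian can be answered in time polynomial in $n$, $d$ and $k$.

Let $\eta=1200\sigma(\sqrt d+\sqrt{2\ln(2/\xi)})$ and $\gamma=\sqrt\alpha/4$, and suppose $\eta/2\le\zeta\le\gamma^2$. Then, with probability at least $1-\xi$, $F$ is normalized and each of its $(\zeta,\gamma)$-robust points is an $\alpha$-SOSP of $\hat L$.

Here $F$ is released up to an additive constant, which no algorithm uses.

*Proof.* The sequence $(\frac1n\sum_ia_j(z_i))_{j\ge1}$ has $\ell_2$-sensitivity $2/n$. By the Cameron–Martin formula, the likelihood ratio of two shifted Gaussian sequences depends only on the component along the shift. The usual guarantee of the Gaussian mechanism therefore applies.

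The process $N$ is Gaussian with covariance $\sigma^2\langle w,w'\rangle/(1-\langle w,w'\rangle)$. To answer a query, sample the derivatives of $N$ from their Gaussian law conditioned on those already revealed. This is linear algebra in dimension $O(kd^2)$.

Let $\|Z_j\|_*$ be the maximum of $\langle Z_j,v_1\otimes\dots\otimes v_j\rangle$ over unit vectors. For such vectors, $\|\bigotimes_i v_i-\bigotimes_i v_i'\|_F^2\le\sum_i\|v_i-v_i'\|^2$. The Sudakov–Fernique inequality thus gives $\mathbb E\|Z_j\|_*\le j\sqrt d$. Put $t=\sqrt{2\ln(2/\xi)}$. By Gaussian concentration, $\|Z_j\|_*\le j(\sqrt d+t)$ for all $j$, except with probability $\sum_je^{-j^2t^2/2}\le\xi$.

On this event the first three derivatives of $N$ on $\mathcal C$ have norm at most
$$\sigma(\sqrt d+t)\sum_{j\ge1}j^42^{3-j}=\eta\le1,$$
so $F$ is normalized.

Let $w$ be robust and $\Delta=u-w$. Then $\langle\nabla\hat L(w),\Delta\rangle\ge-12\zeta-\eta\ge-\alpha$. If $\langle\nabla\hat L(w),\Delta\rangle\le0$, then $\langle\nabla F(w),\Delta\rangle\le\eta/2\le\zeta$. Hence $\nabla^2\hat L(w)[\Delta]\ge-2\gamma-\eta\ge-\sqrt\alpha$. ∎

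**Proof of Theorem 1.** Apply Corollary 1 to $F$ with exact derivatives and $\gamma=\sqrt\alpha/4$. Privacy follows by post-processing. Here $1/\zeta=O(d/\sqrt\alpha+1/\alpha)$ and $\eta=\tilde O(\sqrt d/(n\epsilon))$, so the assumed sample size gives $\eta\le2\zeta$. Lemma 5 then applies.

With unlimited time, return a global minimizer $w$ of $F$. Its first-order terms are non-negative. If $\langle\nabla F(w),\Delta\rangle\le\gamma^2/3$, then
$$0\le F(w+\gamma\Delta)-F(w)\le\tfrac{\gamma^3}3+\tfrac{\gamma^2}2\nabla^2F(w)[\Delta]+\tfrac{\gamma^3}6 .$$
So $w$ is $(\gamma^2/3,\gamma)$-robust, and $\eta\le2\gamma^2/3$ suffices. ∎

**Proof of Theorem 3.** Run Algorithm 1 on $\hat L$ with $\gamma=\sqrt\alpha$ and the parameters (7), for at most $T=\lceil800B/\mu\rceil+1$ iterations. Put $\sigma=8\sqrt{T\ln(1/\delta)}/(n\epsilon)$. At iteration $t=0,1,\dots$ use
$$\tilde g_t=\begin{cases}\nabla\hat L(w_t)+\mathcal N(0,\sigma^2I/\kappa)&\text{if }\lceil\kappa\rceil\text{ divides }t,\\\tilde g_{t-1}+\nabla\hat L(w_t)-\nabla\hat L(w_{t-1})+\mathcal N(0,\sigma^2I/\kappa^2)&\text{otherwise.}\end{cases}$$
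Form $\tilde H_t$ by adding to $\nabla^2\hat L(w_t)$ a symmetric matrix with independent $\mathcal N(0,d\sigma^2)$ entries on and above the diagonal.

*Privacy.* Steps have length at most $1/\kappa$. The three kinds of release therefore have sensitivities $2/n$, $2/(n\kappa)$ and $2\sqrt d/n$. They occur at most $2T/\kappa$, $T$ and $T$ times.

Adaptive Gaussian releases with sensitivities $\Delta_i$ and standard deviations $s_i$ are jointly $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=\sum_i\Delta_i^2/(2s_i^2)$ (Bun & Steinke, 2016). Here $\rho\le8T/(n\sigma)^2=\epsilon^2/(8\ln(1/\delta))$, which gives $(\epsilon,\delta)$-DP.

*Accuracy.* The gradient error telescopes to a Gaussian vector with variance at most $2\sigma^2/\kappa$ per coordinate. With high probability, all gradient errors have norm $\tilde O(\sigma\sqrt{d/\kappa})$ and all Hessian errors have norm $\tilde O(\sigma d)$. Since $\kappa\ge d$, both conditions in (5) hold once $\sigma$ is below $\mu\kappa^{3/2}/\sqrt d$ by a logarithmic factor. This amounts to
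$$n\ge\tilde\Omega\big(\sqrt d/(\epsilon\zeta^{3/2})\big),\qquad1/\zeta=O(d/\sqrt\alpha+1/\alpha).$$
Corollary 1 and $6\zeta\le\alpha$ finish the proof. ∎

### C. Proof of Theorem 2

**Lemma 6.** Let $w\in\operatorname{int}\mathcal C$, $\theta=\nabla\phi(w)$, $\Sigma=(\nabla^2\phi(w))^{-1}$ and $U=\{u\in\mathcal C:\langle\theta,u-w\rangle\ge-9d\}$. For every matrix $P$ and $G\sim\mathcal N(0,I)$,
$$\mathbb E\sup_{u,u'\in U}\langle G,P(u-u')\rangle=O\big(\|P\Sigma^{1/2}\|\,d\log^2d\big).$$

*Proof.* Fix $u\in U$. Let $X\sim p_\theta$ and $Y=(u+X)/2$. At the point $(u+x)/2$, the density of $Y$ relative to $p_\theta$ is
$$2^de^{\langle\theta,x-u\rangle/2}\le(2e^5)^d,$$
because $\langle\theta,x-w\rangle\le d$ by Lemma 1(b). Also $\mathbb EY-w=(u-w)/2$. Jensen's inequality gives, for every $v$,
$$|\langle v,u-w\rangle|\le2\big(\mathbb E|\langle v,Y-w\rangle|^d\big)^{1/d}\le4e^5\big(\mathbb E|\langle v,X-w\rangle|^d\big)^{1/d}.$$
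Take $v=\Sigma^{-1/2}G$ and apply Lemma 2 to $\Sigma^{-1/2}(X-w)$. This bounds the Gaussian width of $\Sigma^{-1/2}(U-U)$ by $O(d\log^2d)$. By Sudakov–Fernique, the map $P\Sigma^{1/2}$ multiplies Gaussian width by at most its norm. ∎

**Lemma 7.** Let $F$ be normalized, $\gamma\le1$ and $\gamma/(100d)\le\zeta\le10^{-6}\gamma^3$. With suitable $s$ and $R$, Algorithm 2 returns a $(\zeta,\gamma)$-robust point with probability at least $1-\xi$. It queries $F$ at polynomially many points, and its time is a polynomial times $\exp(O(\zeta d\log^4d/\gamma^5))$.

*Proof.* The bounds on $\zeta$ give $100/\gamma\le\kappa\le d$ and $\mu\kappa^3=\gamma\kappa/100\ge1$. So Lemma 4 applies, with $m=d$.

*Step 4 is a convex program.* By Lemma 4(b), $H\succeq-0.08\gamma I$ on the kernel of $P$. Write $v=v_0+Pv$. Since $\|H\|\le1$,
$$H[v]\ge-0.08\gamma\|v_0\|^2-2\|v_0\|\|Pv\|-\|Pv\|^2\ge-\tfrac\gamma{10}\|v\|^2-\lambda\|Pv\|^2 .$$
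This proves convexity. The set $K$ contains $\zeta(\mathcal C-w^+)$, and hence a known ball of radius $\zeta r_0$. The ellipsoid method therefore solves each trial in polynomial time.

*The set $PK$ has small width.* By Lemma 4(c), $w^++K$ lies in the set $U$ of Lemma 6, taken at the last iterate of Algorithm 1. By (4), $\Sigma\preceq2S^{-1}$, so $\|P\Sigma^{1/2}\|^2\le400\mu/\gamma$. For an absolute constant $C$, we obtain
$$\mathbb E\sup_{v,v'\in K}\langle G,P(v-v')\rangle\le W:=C\sqrt{\zeta d/\gamma}\,\log^2d .$$
Choose $s=\gamma/(20W)$. By Markov's inequality, the symmetric set
$$E=\Big\{y':\ \sup_{v,v'\in K}\langle y',P(v-v')\rangle\le\gamma/10\Big\}$$
has probability at least $1/2$ under $\mathcal N(0,s^2I)$.

*The search finds negative curvature.* Suppose $v^*\in K$ has $H[v^*]<-\gamma$. For a symmetric set, a shift by $a$ multiplies this Gaussian measure by at least $e^{-\|a\|^2/(2s^2)}$, as one sees by pairing $y'$ with $-y'$. So, with probability at least $\frac12e^{-2\lambda^2/s^2}$, a trial has $y=2\lambda Pv^*+y'$ for some $y'\in E$. Up to a constant, its objective is then
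$$H[v]+\tfrac\gamma{10}\|v\|^2+\lambda\|P(v-v^*)\|^2-\langle y',Pv\rangle .$$
Comparing the computed solution $v$ with $v^*$ gives $H[v]\le H[v^*]+3\gamma/10<-\gamma/2$.

Hence $R=e^{2\lambda^2/s^2}\cdot O(\log(2B/(\gamma\xi)))$ trials suffice, and $\lambda^2/s^2=O(\zeta d\log^4d/\gamma^5)$. Except with the allotted failure probability, the algorithm stops only if no such $v^*$ exists. With Lemma 4(c), this makes the output robust.

*There are few rounds.* By Taylor's theorem and (3), the move in step 5 changes $\Phi$ by at most
$$\tfrac{\gamma\zeta}2-\tfrac{\gamma^3}{16}+\tfrac{\gamma^3}{48}+\zeta\ln2 .$$
The preceding call to Algorithm 1 raises $\Phi$ by at most $\mu\le\zeta$. Each completed round thus lowers $\Phi$ by at least $\gamma^3/25$, so there are at most $25B/\gamma^3+1$ rounds. Each call to Algorithm 1 takes polynomial time, since $1/\mu\le100d^2/\gamma$. ∎

**Proof of Theorem 2.** Take $\gamma=\sqrt\alpha/4$ and $\zeta=\eta/2=\tilde O(\sqrt d/(n\epsilon))$. The lower bound on $n$ gives $\zeta\le10^{-6}\gamma^3$. The upper bound gives $\zeta\ge\sqrt d/(n\epsilon)\ge\sqrt\alpha/d$. Now combine Lemmas 5 and 7. ∎

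### D. Proofs of Theorems 4 and 5

Let $X=[-1/\sqrt p,1/\sqrt p]^p$, and let records lie in $\{0\}\cup\{\pm1/\sqrt p\}^p$. For a dataset with mean $\bar z$, define
$$\operatorname{gap}(x)=\max_{x'\in X}\langle\bar z,x-x'\rangle .$$
The next lemma is the known fingerprinting bound, with the padding used by Bassily et al. (2014). We prove it because Theorem 5 needs a hard distribution that can be sampled efficiently.

**Lemma 8.** Let $p\ge10^4$ and $\delta\le\epsilon/(6\sqrt p)$. There is an efficiently samplable distribution on datasets of size $n$ with the following property. For every $(\epsilon,\delta)$-DP algorithm with output $x\in X$,
$$\Pr[\operatorname{gap}(x)\ge g_0]\ge0.2,\qquad g_0=10^{-4}\min\{1,\sqrt p/(n\epsilon)\}.$$

*Proof.* Let $t=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $r=\min\{\lfloor n/t\rfloor,\lfloor\sqrt p/100\rfloor\}$. Then $rt\ge\min\{n/2,\sqrt p/(400\epsilon)\}$.

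Draw $q$ uniformly from $[-1,1]^p$. Given $q$, draw $\chi_1,\dots,\chi_r\in\{\pm1\}^p$ with independent entries and mean $q$. The dataset holds $t$ copies of each $\chi_i/\sqrt p$ and is padded with zeros. Equivalently, each coordinate has a uniformly random number of plus signs in random positions, which is easy to sample.

Let $u=-\sqrt p\,x\in[-1,1]^p$. By group privacy, $u$ is $(1,et\delta)$-DP as a function of $(\chi_i)$. Condition on $q$ and replace $\chi_i$ by an independent copy. The resulting output $u'$ is independent of $\chi_i$, so $\mathbb E|\langle u',\chi_i-q\rangle|\le\sqrt p$. These inner products are at most $2p$, so privacy applied to their positive parts gives
$$\mathbb E\langle u,\chi_i-q\rangle\le e\sqrt p+2p\,et\delta\le4\sqrt p .$$

Differentiating the likelihood gives
$$(1-q_j^2)\,\partial_{q_j}\mathbb E[u_j\mid q]=\mathbb E\Big[u_j\sum_i(\chi_{ij}-q_j)\,\Big|\,q\Big].$$
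Integrating by parts and summing over $j$ yields $2\,\mathbb E\langle u,q\rangle=\sum_i\mathbb E\langle u,\chi_i-q\rangle$. For $\bar\chi=\frac1r\sum_i\chi_i$, it follows that
$$\mathbb E\langle u,\bar\chi\rangle\le(r/2+1)\,4\sqrt p\le0.06p .$$
Also $\mathbb E\|\bar\chi\|_1\ge\mathbb E\|q\|_1=p/2$. The variable $V=(\|\bar\chi\|_1-\langle u,\bar\chi\rangle)/p$ thus lies in $[0,2]$ and has mean at least $0.44$. So $\Pr[V\ge0.04]\ge0.2$. Finally, $\operatorname{gap}(x)=rtV/n$. ∎

**The instances.** Let $Y$ be a convex body inside the ball of radius $\sqrt2$. Let $f$ be quadratic with $\|\nabla^2f\|\le1$ and $\|\nabla f\|\le3$ on $Y$. Set
$$\mathcal C_0=X\times Y\times[0,1],\qquad\ell_0((x,y,s),z)=\langle z,x\rangle+f(y)+s .$$
Then $\ell(w,z)=\ell_0(4w,z)/16$ is a simple loss on $\mathcal C=\mathcal C_0/4$.

We describe points in the coordinates $(x,y,s)=4w$. In these coordinates an $\alpha$-SOSP satisfies the two conditions of Definition 3 for $\ell_0$ with tolerances $\bar\alpha=16\alpha$ and $\bar\gamma=16\sqrt\alpha$. When applying Lemma 8, we project an infeasible $x$ onto $X$.

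**Lemma 9.** Let $\bar\alpha\le1/2$ and let $(x,y,s)$ be an $\alpha$-SOSP. Then $\operatorname{gap}(x)\le\bar\alpha$. Moreover, every $u\in Y$ satisfies $\langle\nabla f(y),u-y\rangle\ge-\bar\alpha$, and
$$\langle\nabla f(y),u-y\rangle\le\operatorname{gap}(x)\quad\Longrightarrow\quad\nabla^2f[u-y]\ge-\bar\gamma .$$

*Proof.* Applying condition 1 to one block at a time gives the first two claims and $s\le\bar\alpha$.

Let $x'$ attain the gap, and suppose $h=\operatorname{gap}(x)-\langle\nabla f(y),u-y\rangle\ge0$. Condition 1 at $(x',u,s)$ gives $h\le\bar\alpha$. So $(x',u,s+h)$ is feasible, and its first-order term is exactly zero. Its second-order term is $\nabla^2f[u-y]$, and condition 2 applies. ∎

**Proof of Theorem 4.** Let $p=\lfloor(d-2)/2\rfloor$, and let $\mathbb B$ be the unit ball of $\mathbb R^{d-p-1}$. Put
$$f(y)=-\lambda\big(y_1+\tfrac12\|y\|^2\big),\qquad\lambda=17\bar\gamma\le1 .$$
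With $Y=\mathbb B$, Lemmas 8 and 9 give $g_0\le\bar\alpha<10^{-4}$. Hence $g_0=10^{-4}\sqrt p/(n\epsilon)$ and $n=\Omega(\sqrt d/(\epsilon\alpha))$.

Let $\beta=2\ln(40(T+1))/p$. If $\beta>1/4$, the bound just proved dominates the second term of the theorem up to a constant. So assume $\beta\le1/4$. For a uniformly random unit vector $v\perp e_1$, define
$$u_\pm=(1-\beta)e_1\pm v,\qquad Y_v=\operatorname{conv}(\mathbb B\cup\{u_+,u_-\}).$$
All these instances share the same known inner ball.

*The new vertices are hidden.* Call a unit vector $\theta$ *revealing* if $\max_\pm\langle\theta,u_\pm\rangle\ge1$. Let $\theta_\perp$ be its component orthogonal to $e_1$. If $|\langle\theta,v\rangle|\le\sqrt\beta\,\|\theta_\perp\|$, Cauchy–Schwarz gives
$$\langle\theta,u_\pm\rangle\le\sqrt{(1-\beta)^2+\beta}<1 .$$
By concentration on the sphere, a fixed $\theta$ is therefore revealing with probability at most $2e^{-p\beta/2}=1/(20(T+1))$.

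Run the algorithm with $Y=\mathbb B$ on the random dataset of Lemma 8. This run is independent of $v$. Consider the directions of the nonzero $y$-components of its queries and of its output. With probability at least $0.95$, none of them is revealing.

The oracle acts block by block. In a non-revealing direction, its answers for $\mathbb B$ and $Y_v$ coincide. For a zero component we let both answer $0$. So the run on $Y_v$ with the same data and coins is identical. Moreover, if its output $y$ lies in $Y_v$, then $y\in\mathbb B$.

Since $0.2>0.05+0.1$, some instance $Y_v$ has an $\alpha$-SOSP with $y\in\mathbb B$ and $\operatorname{gap}(x)\ge g_0$.

*A hidden vertex limits the gap.* Choose $u\in\{u_+,u_-\}$ according to the sign of $\langle v,y\rangle$. Then
$$\langle\nabla f(y),u-y\rangle=-\lambda\big(1-\|y\|^2-\beta(1+y_1)+|\langle v,y\rangle|\big)\le2\lambda\beta .$$
Since $\|u\|\ge5/4$, we also have $\nabla^2f[u-y]\le-\lambda/16<-\bar\gamma$. Lemma 9 forces $g_0<2\lambda\beta$. Rearranging gives $n=\Omega\big(d^{3/2}/(\epsilon\sqrt\alpha\log(T+2))\big)$. ∎

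**Proof of Theorem 5.** We may assume $c\le1$. We decide whether a graph on $k$ vertices, with adjacency matrix $\Gamma$, has an independent set of size $t$, where $2\le t\le k$. With $J$ the all-ones matrix, let
$$M=\frac{(t-\frac12)(I+\Gamma)-J}{k^2},\qquad\beta=\frac1{2k^3}.$$
Then $\|M\|\le1$. Motzkin and Straus (1965) showed that the minimum of $(I+\Gamma)[y]$ over probability vectors is the reciprocal of the independence number. Consequently:

- in a NO instance, $M[y]\ge\beta\|y\|^2$ for all $y\ge0$;
- in a YES instance, some probability vector $v$ has $M[v]\le-\beta$.

Fix an integer $a$ with $2ac>6b+4$. Put $p=k^{2a}$, $m=p/k$ and $d=2p+1$. Split $y\in\mathbb R^p$ into blocks $y^1,\dots,y^m\in\mathbb R^k$, and take
$$Y=\{y\ge0:\|y\|_1\le1\},\qquad f(y)=\tfrac12\sum_{j=1}^mM[y^j],\qquad\alpha=(\beta/64)^2 .$$
The instance is rational, and $\bar\alpha\le\bar\gamma=\beta/4$.

Choose an integer $n\ge d^{3/2-c}\alpha^{-b}$ with $n=O(p^{3/2-c}k^{6b})$. For $\epsilon=1$ and all large $k$, the choice of $a$ gives
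$$g_0=\Omega(p^{c-1}k^{-6b})\ge\frac{k^4}{2p}=\frac1{4\beta m}.$$

Sample the dataset of Lemma 8 and run the algorithm. Accept if some output block satisfies $y^j\ge0$ and $M[y^j]<\beta\|y^j\|^2$. This takes polynomial time and never accepts a NO instance.

In a YES instance, with probability at least $0.1$ the output is an $\alpha$-SOSP with $\operatorname{gap}(x)\ge g_0$. Suppose that such an output is not accepted. Then
$$E:=\sum_jM[y^j]\ge\beta\sum_j\|y^j\|^2\ge0,$$
so some block has $\|y^j\|^2\le E/(\beta m)$. Let $u\in Y$ equal $v$ on that block and zero elsewhere. Then
$$\langle\nabla f(y),u-y\rangle=v^TMy^j-E\le\sqrt{\frac E{\beta m}}-E\le\frac1{4\beta m}\le\operatorname{gap}(x).$$
By the first-order bound in Lemma 9,
$$\nabla^2f[u-y]=M[v]-2\langle\nabla f(y),u-y\rangle-E\le-\beta+2\bar\alpha<-\bar\gamma .$$
This contradicts the implication in Lemma 9. So YES instances are accepted with probability bounded below by a positive constant. Repetition places Independent Set in RP, and hence NP = RP. ∎
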